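# A Converse to Defensive Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defensive forecasting turns a law of probability into a deterministic forecasting strategy that obeys the law on all data. We prove an exact converse. Let $\varphi\ge0$ be any Borel measure of disagreement between forecasts and labels that is 1-Lipschitz in the forecasts. The best bound a forecaster can guarantee on $\varphi$ plus his log-loss regret to an arbitrary expert is $-\ln\inf\mathbb E\,e^{-\varphi}$, the infimum being over all processes whose forecasts are the true conditional probabilities. Consequently, a property insensitive to summable changes in the forecasts can be guaranteed with bounded regret if and only if it is a law of probability.

The proof rests on a minimax theorem that needs neither randomization nor a gambling strategy. If every forecasting system has a Borel property on one possible sequence, then a single strategy has it on all sequences, up to arbitrarily small changes in the forecasts. As applications, we find the optimal calibration error under bounded regret, to within $O(\sqrt N)$, for every bounded class of uniformly Lipschitz test functions, and the cost of outperforming the central limit theorem and the law of the iterated logarithm.

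## 1 Introduction

We study probability forecasting in the following perfect-information game.

> FOR $n=1,2,\dots$:
> - Reality announces $x_n\in\mathbf X$.
> - Expert announces $q_n\in\Delta^\circ$.
> - Forecaster announces $p_n\in\Delta$.
> - Reality announces $y_n\in\mathbf Y$.

The *object space* $\mathbf X$ is any nonempty set and the *label space* $\mathbf Y$ is finite. We write $\Delta$ for the set of probability distributions on $\mathbf Y$ and $\Delta^\circ$ for the strictly positive ones. When $\mathbf Y=\{0,1\}$ we identify $p$ with $p(1)$.

Vovk, Takemura and Shafer [37] considered the binary game without Expert. They showed that Forecaster can enforce any law of probability that is proved by a continuous gambling strategy. This gives a supply of guarantees, but it does not say which other guarantees are available, or whether those obtained are the best. Indeed, the same paper shows that Forecaster can maintain
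$$\Bigl|\sum_{i=1}^n(y_i-p_i)\Bigr|\le1\quad\text{for all }n,\tag{1}$$
which the true probabilities typically fail to do. Vovk [34] asked in what respect the true probabilities are then better, and called this the puzzle of the iterated logarithm.

Expert makes these questions precise. He stands for whatever forecasts are already available, and we would like to add a guarantee to them without spoiling them. The damage is measured by Forecaster's *regret* under the logarithmic loss,
$$\mathrm{Reg}_n:=\sum_{i=1}^n\ln\frac{q_i(y_i)}{p_i(y_i)}\in(-\infty,\infty].$$

After the definitions of §2, we show in §3 that Forecaster can enforce, up to arbitrarily small changes in his forecasts, every property that Reality can enforce using labels of positive probability. No continuity is assumed, and the property may have probability zero.

In §4 we prove the main result. For every nonnegative Borel functional $\varphi$ that is 1-Lipschitz in the forecasts, over a finite or infinite horizon,
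$$\inf_{\text{Forecaster}}\ \sup_{\text{Expert, Reality}}\ (\varphi+\mathrm{Reg})\;=\;-\ln\inf_F\mathbb E_F\,e^{-\varphi}.$$
On the left, the data are adversarial and nothing is random. On the right, the labels are drawn from the forecasts of a forecasting system $F$. The formula yields the converse to defensive forecasting: among the properties insensitive to summable changes in the forecasts, the laws of probability cost nothing and all others cost infinitely much.

Three results are singled out in [37] for further research: Hoeffding's inequality, the central limit theorem, and the law of the iterated logarithm. In §5 we use each of them to obtain both a forecasting guarantee and a lower bound.

## 2 The framework

### 2.1 Forecasting systems and laws of probability

The game lasts $N\in\{1,2,\dots,\infty\}$ rounds. A *path* is a sequence $\omega=(x_n,p_n,y_n)_n$ with one triple for each round. It is *possible* if $p_n(y_n)>0$ for all $n$.

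Let $d$ be the total variation distance on $\Delta$, so that $d(p,p')=|p-p'|$ in the binary case. For two paths with the same objects and labels put
$$D(\omega,\omega'):=\sum_n d(p_n,p'_n),$$
and put $D:=\infty$ for all other pairs.

The word *Borel* refers to the product of the discrete topologies on $\mathbf X\times\Delta\times\mathbf Y$. This is a weak requirement. Every set determined by finitely many rounds is Borel, and so for finite $N$ all sets are.

A *forecasting system* $F$ assigns an object $x_n$ and a forecast $p_n$ to each finite sequence $y_1,\dots,y_{n-1}$. It maps each label sequence $y$ to a path $F[y]$, and this map is continuous. Drawing each $y_n$ from $p_n$ defines a probability $\mathbb P_F$ and an expectation $\mathbb E_F$, under which almost all paths are possible. The *lower probability* of a Borel event $E$ is
$$\underline{\mathbb P}(E):=\inf_F\mathbb P_F(E).$$
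We call $E$ a *law of probability* if $\underline{\mathbb P}(E)=1$.

### 2.2 Dawid's construction

Inequalities between distributions are understood coordinatewise. Summing over sets of labels shows that
$$p\ge(1-\delta)p'\quad\Longrightarrow\quad d(p,p')\le\delta.\tag{2}$$

Our lower bounds use a quantitative form of the counter-example of Oakes [26] and Dawid [7], in which Reality chooses the label that Forecaster has underrated most.

**Lemma 1.** *For any $p,p'\in\Delta$ there is a label $z$ such that $p'(z)>0$,*
$$p(z)\le e^{-d(p,p')}p'(z),\qquad\text{and}\qquad p'(z)p(y)\ge p'(y)p(z)\ \text{ for all }y.$$

**Proof.** Let $z$ minimize $p(y)/p'(y)$ over the labels with $p'(y)>0$. The minimum is at most 1; write it as $1-\delta$. Then $p\ge(1-\delta)p'$, which gives the second inequality. By (2), $1-\delta\le1-d(p,p')\le e^{-d(p,p')}$, which gives the first. ∎

## 3 Imitating Reality

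Expert plays no part in this section. We use two classical theorems.

- *Borel determinacy* (Martin [23]; see [20], Theorem 20.5). Consider a two-player game of perfect information with arbitrary nonempty sets of legal moves. If the set of plays won by one player is Borel, one of the players has a winning strategy.
- *The KKM lemma* [21]. Let $C_y\subseteq\Delta$, $y\in\mathbf Y$, be closed. If each $p\in\Delta$ lies in some $C_y$ with $p(y)>0$, then $\bigcap_yC_y\ne\emptyset$.

Fix *tolerances* $\delta_n\in(0,1)$, which may decrease as fast as we like. A path $\omega'$ is a *shadow* of $\omega$ if it has the same objects and labels and
$$p_n\ge(1-\delta_n)p'_n\quad\text{for all }n.$$
By (2), its forecasts are within $\delta_n$ of those of $\omega$.

**Theorem 1.** *Let $E$ be a Borel event such that every forecasting system has at least one possible path in $E$. Then Forecaster has a strategy ensuring that the path has a shadow in $E$, whatever Reality does.*

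**Proof.** Consider an auxiliary game. In each round the first player announces $(x_n,p'_n)$ and the second announces $y_n$ with $p'_n(y_n)>0$. The second player wins if the resulting path is in $E$.

A strategy for the first player extends to a forecasting system whose possible paths are exactly the plays consistent with that strategy. By assumption, therefore, no such strategy is winning. By determinacy, the second player has a winning strategy $\sigma$.

Forecaster maintains a position $h$ of the auxiliary game that is consistent with $\sigma$ and is a shadow of the actual history. On seeing $x_n$ he forms the sets
$$A_y:=\{p\in\Delta:\sigma(h,x_n,p)=y\},\qquad y\in\mathbf Y.$$
Since $\sigma$ only chooses labels of positive probability, the closures of these sets satisfy the condition of the KKM lemma. Let $p^*$ be a common point of the closures. Forecaster announces
$$p_n(y):=(1-\delta_n)p^*(y)+\delta_n/|\mathbf Y|.$$

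Whichever label $y_n$ Reality chooses, $p^*$ is in the closure of $A_{y_n}$. So there is $p'_n\in A_{y_n}$ with $p'_n(y)\le p^*(y)+\delta_n/|\mathbf Y|$ for all $y$, and then $p_n\ge(1-\delta_n)p'_n$. Forecaster appends $(x_n,p'_n,y_n)$ to $h$. The auxiliary path built in this way is consistent with $\sigma$, and so belongs to $E$. ∎

For criteria that reward accuracy, the condition of Theorem 1 is also necessary. Say that $\omega'$ *improves* $\omega$ if it has the same objects and labels and $p'_n(y_n)p_n(y)\ge p'_n(y)p_n(y_n)$ for all $n$ and $y$. In the binary case this means that $p'_n$ lies between $p_n$ and $y_n$.

**Corollary 1.** *Let $\psi$ be a real-valued Borel functional such that $\psi(\omega')\le\psi(\omega)$ whenever $\omega'$ improves $\omega$. Suppose that for each $\epsilon>0$ there are tolerances for which $\psi(\omega)\le\psi(\omega')+\epsilon$ whenever $\omega'$ is a shadow of $\omega$. Then*
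$$\inf_{\text{Forecaster's strategies}}\ \sup_{\text{Reality's moves}}\psi\;=\;\sup_F\ \inf_{y:\ F[y]\text{ possible}}\psi(F[y]).$$

**Proof.** For "$\le$", apply Theorem 1 to $\{\psi<c\}$, where $c$ exceeds the right-hand side. For "$\ge$", let Reality take her objects from $F$ and her labels from Lemma 1, with $p$ Forecaster's move and $p'$ the forecast of $F$. Then $F[y]$ is possible and improves the actual path. ∎

The next corollary enforces an event that typically has lower probability zero: a test is passed in every window, forever.

**Corollary 2.** *Let $N=\infty$ and $k\ge2$. Let $A$ be a set of $k$-round paths of probability at most $1/(ek)$ under every forecasting system. Forecaster can ensure that the path has a shadow in which no $k$ consecutive rounds form an element of $A$.*

**Proof.** We argue as in the Lovász local lemma [9]. Fix $F$, and let $u_n$ be the probability that no window ending by round $n$ is in $A$. Then $u_n=1$ for $n<k$, and $u_n\ge u_{n-1}-u_{n-k}/(ek)$ for $n\ge k$.

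By induction $u_n\ge(1-1/k)u_{n-1}$, since the inductive hypothesis gives $u_{n-k}\le(1-1/k)^{1-k}u_{n-1}\le e\,u_{n-1}$. Thus all $u_n$ are positive, and König's lemma gives a possible path of $F$ with no window in $A$. Apply Theorem 1. ∎

**Remark.** The use of determinacy cannot be avoided. Let two players alternately choose bits $x_1,y_1,x_2,y_2,\dots$, the second winning on a set $A$. Call a round of a path *decisive* if $p_n(y_n)<1$. Let $E$ be the event that either finitely many rounds are decisive, or the pairs $(x_n,y_n)$ of the decisive rounds form a sequence in $A$.

A forecasting system with no possible path in $E$ gives the first player a winning strategy, because both labels are possible in each of its decisive rounds. If instead the conclusion of Theorem 1 holds with $\delta_n=1/4$, the second player wins by choosing $y_n$ with $p_n(y_n)\le1/2$, because every round of the shadow is then decisive. So Theorem 1 implies the determinacy of Borel games on bits. Since undetermined games exist, it fails for some non-Borel $E$.

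## 4 The price of a guarantee

Expert now returns. Write $\mathrm{Reg}:=\mathrm{Reg}_N$ if $N$ is finite and $\mathrm{Reg}:=\limsup_n\mathrm{Reg}_n$ otherwise. For a functional $\varphi$ of the path with values in $[0,\infty]$, define
$$\operatorname{price}(\varphi):=\inf\{c\in\mathbb R:\ \text{Forecaster can ensure }\varphi<\infty\text{ and }\varphi+\mathrm{Reg}\le c\},$$
with $\inf\emptyset=\infty$. The price of an event $E$ is the price of the functional equal to $0$ on $E$ and $\infty$ elsewhere. It is the least regret at which $E$ can be guaranteed.

**Theorem 2.** *Let $\varphi$ be a Borel functional with values in $[0,\infty]$ such that*
$$\varphi(\omega)\le\varphi(\omega')+D(\omega,\omega')\quad\text{for all }\omega,\omega'.\tag{3}$$
*Then*
$$\operatorname{price}(\varphi)=-\ln\inf_F\mathbb E_F\,e^{-\varphi}.$$

**Proof.** Put $Z:=\inf_F\mathbb E_Fe^{-\varphi}$.

*Upper bound.* We may assume $Z>0$. Take $c>-\ln Z$. Regard Expert's move as part of the object, so that the object space becomes $\mathbf X\times\Delta^\circ$, and consider the Borel event
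$$G:=\{\varphi<\infty,\ \varphi+\mathrm{Reg}\le c\}.$$

Under any forecasting system for the enlarged object space, $\exp(\mathrm{Reg}_n)$ is a nonnegative supermartingale starting from 1. Its final value, or almost sure limit, is $\exp(\mathrm{Reg})$, which therefore has expectation at most 1. If $G$ had probability zero, we would have $\exp(\mathrm{Reg})\ge e^{c-\varphi}$ almost surely, and hence $1\ge e^cZ>1$. So $G$ has positive probability and contains a possible path of the system.

Apply Theorem 1 with tolerances satisfying $-\sum_n\ln(1-\delta_n)\le\epsilon$. The actual path $\omega$ has a shadow $\omega'\in G$, and
$$D(\omega,\omega')\le\epsilon,\qquad \mathrm{Reg}_n(\omega)\le\mathrm{Reg}_n(\omega')+\epsilon\ \text{ for all }n.\tag{4}$$
By (3), Forecaster ensures $\varphi<\infty$ and $\varphi+\mathrm{Reg}\le c+2\epsilon$.

*Lower bound.* We first check that $Z$ is unchanged if we only use systems with strictly positive forecasts. Given $F$, mix its $n$th forecast with the uniform distribution, giving the latter weight $\epsilon2^{-n}$, and call the result $F'$. Then $D(F[y],F'[y])\le\epsilon$ for all $y$, and the two distributions of the label sequence are within $\epsilon$ in total variation. Hence
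$$\mathbb E_{F'}e^{-\varphi}\le e^\epsilon\bigl(\mathbb E_Fe^{-\varphi}+\epsilon\bigr).$$

Now fix $\epsilon>0$ and a system $F$ with forecasts $\pi_n\in\Delta^\circ$. By the regularity of Borel measures (the Vitali–Carathéodory theorem), there is a bounded lower semicontinuous function $g$ of the label sequence such that
$$g(y)\ge e^{-\varphi(F[y])}+\epsilon\ \text{ for all }y,\qquad \mathbb E_Fg\le\mathbb E_Fe^{-\varphi}+2\epsilon.$$
Let $M_n:=\mathbb E_F(g\mid y_1,\dots,y_n)$. It is defined for all label sequences and is at least $\epsilon$. For finite $N$ we have $M_N=g$. For $N=\infty$, lower semicontinuity gives $\liminf_nM_n\ge g(y)$ for *every* $y$.

Reality takes her objects from $F$, and Expert announces
$$q_n(y):=\pi_n(y)\,\frac{M_n(y_1,\dots,y_{n-1},y)}{M_{n-1}(y_1,\dots,y_{n-1})},$$
which is an element of $\Delta^\circ$. After seeing $p_n$, Reality chooses $y_n$ by Lemma 1 with $p=p_n$ and $p'=\pi_n$. Then
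$$\mathrm{Reg}_n=\ln\frac{M_n}{M_0}+\sum_{i=1}^n\ln\frac{\pi_i(y_i)}{p_i(y_i)}\ \ge\ \ln\frac{M_n}{M_0}+\sum_{i=1}^nd(p_i,\pi_i).$$
Writing $\omega$ for the actual path, we obtain
$$\mathrm{Reg}\ge\ln g(y)-\ln M_0+D(\omega,F[y]).$$

Suppose $\varphi(\omega)<\infty$. If $D(\omega,F[y])=\infty$, then $\mathrm{Reg}=\infty$, since $g\ge\epsilon$. Otherwise (3) gives
$$\ln g(y)\ge-\varphi(F[y])\ge-\varphi(\omega)-D(\omega,F[y]).$$
In both cases
$$\varphi(\omega)+\mathrm{Reg}\ge-\ln M_0\ge-\ln\bigl(\mathbb E_Fe^{-\varphi}+2\epsilon\bigr).$$
It remains to let $\epsilon\to0$ and optimize over $F$. ∎

If $\varphi$ has Lipschitz constant $L$, the theorem gives the price of $\lambda\varphi$ for all $0<\lambda\le1/L$. This range cannot be extended. Take $N=1$, binary labels, and $\varphi=L(1-p_1)$ with $L>1$. The formula would give $L$, whereas the forecast $p_1=\epsilon+(1-\epsilon)q_1$ ensures $\varphi+\mathrm{Reg}\le L(1-\epsilon)-\ln(1-\epsilon)$, which is less than $L$ for small $\epsilon$.

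### 4.1 Laws of probability are the free guarantees

Let $N=\infty$. Call an event $E$ *stable* if $\omega\in E$ and $D(\omega,\omega')<\infty$ imply $\omega'\in E$. Examples are the strong law of large numbers, asymptotic calibration with respect to continuous test functions of the forecast, Lévy's form of the Borel–Cantelli lemma, and both halves of the law of the iterated logarithm.

**Theorem 3.** *Let $E$ be a stable Borel event.*

1. *If $E$ is a law of probability, then for every $\epsilon>0$ Forecaster can ensure both $E$ and $\sup_n\mathrm{Reg}_n\le\epsilon$.*
2. *If $E$ is not a law of probability, then for every $C$ Expert and Reality can ensure that either $E$ fails or $\mathrm{Reg}\ge C$.*

**Proof.** For part 1, again regard Expert's move as part of the object. By Ville's inequality [33], under every forecasting system the event $E\cap\{\sup_n\mathrm{Reg}_n\le\epsilon\}$ has probability at least $1-e^{-\epsilon}>0$. Theorem 1, together with (4) and stability, gives a strategy ensuring $E$ and $\sup_n\mathrm{Reg}_n\le2\epsilon$. This suffices, as $\epsilon$ is arbitrary.

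For part 2, let $\mathbb P_F(E)<1$ and $\epsilon>0$. By Lévy's zero-one law, there is a sequence $y_1,\dots,y_m$ of positive probability with $\mathbb P_F(E\mid y_1,\dots,y_m)<\epsilon$. Change the first $m$ forecasts of $F$ so that this sequence occurs with certainty. By stability, the new system gives $E$ probability less than $\epsilon$. Thus $\underline{\mathbb P}(E)=0$.

The functional equal to $0$ on $E$ and $\infty$ elsewhere satisfies (3), again by stability. The lower bound in Theorem 2 now provides the required strategies. ∎

This gives a general answer to the question in [34]. Any stable guarantee that the true probabilities do not share can be secured only by risking arbitrarily large regret.

### 4.2 Arbitrary events

For a finite horizon, the price of any event is minus the logarithm of its lower probability, up to an enlargement of the event. Let
$$E^s:=\{\omega:D(\omega,\omega')\le s\text{ for some }\omega'\in E\}.$$

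**Corollary 3.** *For finite $N$, any event $E$, and any $s>0$,*
$$\operatorname{price}(E^s)\le-\ln\underline{\mathbb P}(E),\qquad \operatorname{price}(E)\ge-\ln\bigl(\underline{\mathbb P}(E^s)+e^{-s}\bigr).$$

**Proof.** The proof of the upper bound in Theorem 2 does not use (3) before it reaches (4). Applied to the functional equal to $0$ on $E$ and $\infty$ elsewhere, with $\epsilon\le s$, it gives the first inequality.

For the second, let $\varphi(\omega):=\inf_{\omega'\in E}D(\omega,\omega')$. This functional satisfies (3). It vanishes on $E$, so $\operatorname{price}(E)\ge\operatorname{price}(\varphi)$. Finally, $e^{-\varphi}\le\mathbb I_{E^s}+e^{-s}$. ∎

### 4.3 An explicit algorithm

For binary labels and finite $N$, the price in Theorem 2 is attained by root-finding, as in [37]. Define functions of the history by $U_N:=e^{-\varphi}$ and
$$U_{n-1}(h):=\inf_{x,p}\bigl(p\,U_n(h,x,p,1)+(1-p)\,U_n(h,x,p,0)\bigr).$$
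Then $U_0=\inf_F\mathbb E_Fe^{-\varphi}$. By backward induction, $U_n(h)\le e^{D(h,h')}U_n(h')$ for histories with the same objects and labels. So $U_n$ is continuous in the forecasts.

> FOR $n=1,\dots,N$:
> - Read $x_n$ and $q_n$; let $h$ be the history of the first $n-1$ rounds.
> - Output as $p_n$ a root $p$ of $\ (1-q_n)\,p\,U_n(h,x_n,p,1)-q_n(1-p)\,U_n(h,x_n,p,0)$.
> - Read $y_n$.

A root exists because the expression is nonpositive at $p=0$ and nonnegative at $p=1$. At a root, $p_n(y)U_n(h,x_n,p_n,y)/q_n(y)$ does not depend on $y$. It therefore equals its own $q_n$-average, which is at least $U_{n-1}(h)$. Hence $U_n\exp(-\mathrm{Reg}_n)$ never decreases, and $\varphi+\mathrm{Reg}\le-\ln U_0$ whenever $U_0>0$.

## 5 Examples of guarantees

In this section $N$ is finite.

### 5.1 Hoeffding's inequality and unbiasedness in the small

For binary labels, let $\mathcal I$ be any class of test functions $I:[0,1]\times\mathbf X\to[-1,1]$ that are $(L-1)$-Lipschitz in the first argument. The corresponding calibration error is
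$$\varphi:=\sup_{I\in\mathcal I}\Bigl|\sum_{n=1}^NI(p_n,x_n)(y_n-p_n)\Bigr|.\tag{5}$$
This covers smooth calibration, the Gaussian kernel criterion behind the K29 algorithm of [37], and multicalibration with Lipschitz weights.

The next theorem applies to (5), and more generally for any finite $\mathbf Y$. It compares the best worst-case guarantee with the error made by the true probabilities.

**Theorem 4.** *Let $\varphi\ge0$ be bounded and $L$-Lipschitz with respect to $D$. Suppose that changing one label, with all objects and forecasts fixed, changes $\varphi$ by at most 1. Put $T:=\sup_F\mathbb E_F\varphi$. Let $t(r)$ be the infimum of the $t$ such that Forecaster can ensure both $\varphi\le t$ and $\mathrm{Reg}\le r$. Then, for $0<r\le N/(8L^2)$,*
$$T-\sqrt{\frac{Nr}2}\ \le\ t(r)\ \le\ T+\sqrt{\frac N2\ln\frac1{1-e^{-r}}}.$$

**Proof.** Put $V_N:=\varphi$ and $V_{n-1}(h):=\sup_{x,p}\sum_yp(y)V_n(h,x,p,y)$, so that $V_0=T$. By backward induction, changing one label changes $V_n$ by at most 1.

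Under any forecasting system, $V_n$ is therefore a supermartingale whose increments have conditional range at most 1. Hoeffding's inequality [16] gives, for $a>0$,
$$\underline{\mathbb P}(\varphi\le T+a)\ge1-e^{-2a^2/N}.$$
The upper bound follows from Corollary 3 with $s\to0$.

For the lower bound, let $F$ attain each supremum in the recursion to within $\epsilon/N$. Hoeffding's lemma, applied in each round, gives for $\lambda>0$
$$\mathbb E_Fe^{-\lambda\varphi}\le\exp\bigl(-\lambda(T-\epsilon)+\lambda^2N/8\bigr).$$
Take $\lambda:=\sqrt{8r/N}\le1/L$ and let $\epsilon\to0$. By Theorem 2,
$$\lambda\,t(r)+r\ \ge\ \operatorname{price}(\lambda\varphi)\ \ge\ \lambda T-r.$$
Thus $t(r)\ge T-2r/\lambda=T-\sqrt{Nr/2}$. ∎

With one bit of regret ($r=\ln2$) and $N\ge6L^2$, the optimal error is within $0.59\sqrt N$ of $T$, whatever the class $\mathcal I$. For any fixed class with $T/\sqrt N\to\infty$, the optimal error is $(1+o(1))T$, and allowing regret $o(T^2/N)$ does not improve even the leading constant.

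**Remark.** For smooth test functions, randomization does not help. Suppose in addition that the functions $p\mapsto I(p,x)(y-p)$ in (5) have second derivatives bounded by $L$ in absolute value. The second derivative of the logarithmic loss is at least 1. So for $0<\lambda\le1/L$, the sum $\lambda\varphi+\mathrm{Reg}$ is a supremum of convex functions of $(p_1,\dots,p_N)$.

Replace each forecast of a randomized strategy by its mean given the opponents' moves so far. This yields a deterministic strategy. By Jensen's inequality, on every fixed sequence $(x_n,q_n,y_n)_n$ its value of $\lambda\varphi+\mathrm{Reg}$ is at most the expected value for the randomized strategy. Hence the formula for $\operatorname{price}(\lambda\varphi)$ and the lower bound of Theorem 4 also hold for randomized strategies judged in expectation, even against opponents who never see the forecasts.

### 5.2 The central limit theorem and unbiasedness in the large

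From now on the labels are binary and $R_n:=\sum_{i=1}^n(y_i-p_i)$. Let $B(b)$ be the event that $|R_n|\le b$ for all $n\le N$, and let $W$ be a Wiener process.

**Theorem 5.** *For fixed $c>0$,*
$$\lim_{N\to\infty}\operatorname{price}\bigl(B(c\sqrt N/2)\bigr)=-\ln\mathbb P\Bigl(\max_{0\le t\le1}|W_t|\le c\Bigr).\tag{6}$$
*For all $N$ and all $b\ge6$,*
$$\frac{\pi^2N}{32(b+1)^2}-\ln(b+1)\ \le\ \operatorname{price}(B(b))\ \le\ -N\ln\Bigl(1-\frac{\pi^2}{32(b-2)^2}\Bigr).\tag{7}$$
*The lower bound in (7) holds for all $b>0$.*

**Proof.** *The limit (6).* Put $b:=c\sqrt N/2$, and let $w$ be the probability in (6). Take any forecasting system for each $N$, and continue it after round $N$ by fair coin tosses. Let
$$\tau(t):=\min\Bigl\{n:\sum_{i\le n}p_i(1-p_i)>tN/4\Bigr\}.$$
By the functional central limit theorem for martingales with bounded increments [8], the process $2R_{\tau(t)}/\sqrt N$ converges in distribution to $W$. Since $\tau(1)>N$, this gives $\underline{\mathbb P}(B(b-1))\ge w-o(1)$. The fair coin gives $\underline{\mathbb P}(B(b+N^{1/4}))\le w+o(1)$. Now use the first inequality of Corollary 3 with $s=1$ and the second with $s=N^{1/4}$.

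*The upper bound in (7).* Let $\theta:=\pi/(2(b-2))<1/2$ and $f(u):=\cos\theta u+\theta$. Let $\xi:=y-p$, where $y$ is drawn from $p$, and put $a:=1-\mathbb E\cos\theta\xi$. Taylor's formula gives
$$\theta^2p(1-p)/3\le a\le\theta^2/8,\qquad|\mathbb E\sin\theta\xi|\le\theta^3p(1-p)/6\le\theta a.$$
It follows that $\mathbb Ef(u+\xi)\ge(1-a)f(u)$ for all $u$.

The least positive zero $u_0=b-2+(\arcsin\theta)/\theta$ of $f$ is less than $b-1/2$, and $f(u)\le0$ for $u_0\le|u|\le u_0+1$. Let $\nu$ be the first $n$ with $|R_n|\ge u_0$. Under any forecasting system,
$$\mathbb E\bigl(f(R_n);\nu>n\bigr)\ge\mathbb E\bigl(f(R_n);\nu>n-1\bigr)\ge(1-\theta^2/8)\,\mathbb E\bigl(f(R_{n-1});\nu>n-1\bigr).$$
Since $f\le f(0)$, we obtain
$$\underline{\mathbb P}\bigl(B(b-1/2)\bigr)\ge(1-\theta^2/8)^N.\tag{8}$$
Apply Corollary 3 with $s=1/2$.

*The lower bound in (7).* Now let $\theta:=\pi/(2(b+1))$ and $f(u):=\cos\theta u$. As long as $|R_{n-1}|\le b$, Expert announces
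$$q_n(y):=\frac{f(R_{n-1}+y-1/2)}{2\cos(\theta/2)\,f(R_{n-1})}.$$
Reality chooses $y_n=1$ if and only if $p_n<1/2$. With $d_n:=|p_n-1/2|$, we have $p_n(y_n)=1/2-d_n\le e^{-2d_n}/2$.

The points $R_n$ and $R_{n-1}+y_n-1/2$ differ by $d_n$. On $[-b-1/2,\,b+1/2]$ we have $|(\ln f)'|\le\theta\cot(\theta/2)\le2$. Hence, on $B(b)$,
$$\ln\frac{q_n(y_n)}{p_n(y_n)}\ge\ln f(R_n)-\ln f(R_{n-1})-\ln\cos(\theta/2).$$
Sum over $n$, and use $-\ln\cos(\theta/2)\ge\theta^2/8$ and $f(R_N)\ge\sin\theta\ge1/(b+1)$. ∎

In particular, the guarantee (1) forces regret linear in $N$.

### 5.3 The law of the iterated logarithm

Let $\beta(t):=\sqrt{(t/2)\ln\ln(t+2)}$. For a fair coin with its true forecasts, $\limsup_n|R_n|/\beta(n)=1$ almost surely. Theorem 3 shows that no smaller constant can be guaranteed with bounded regret. We now find how fast the regret must grow.

**Theorem 6.** *Let $0<\gamma<1$, and let $E_N$ be the event that $|R_n|\le6+\sqrt\gamma\,\beta(n)$ for all $n\le N$. Then*
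$$\operatorname{price}(E_N)=(\ln N)^{1-\gamma+o(1)}.$$

**Proof.** Fix $0<\gamma_1<\gamma_2<\gamma<\gamma_3<1$ and a large integer $M$. Put $n_k:=M^k$.

*Upper bound.* Let $k_0$ be chosen below, and put $m_k:=\max(n_{k-1},n_{k_0})$. For $k\ge k_0$, let $H_k$ be the event that
$$|R_n-R_{m_k}|>\sqrt{\gamma_2}\,\beta(n)\quad\text{for some }n\in(n_k,n_{k+1}].$$
(Forecasting systems are continued arbitrarily after round $N$.)

Cover $(n_k,n_{k+1}]$ by a bounded number of intervals $(t,t\gamma_2/\gamma_1]$ with $t\ge n_k$. By the maximal form of Hoeffding's inequality, each contributes probability at most $2(\ln t)^{-\gamma_1}$. So, given the first $m_k$ rounds, $H_k$ has probability at most $\alpha_k:=Ck^{-\gamma_1}$, where $C$ depends on neither $k_0$ nor the system. Choose $k_0$ with $\alpha_{k_0}\le1/4$.

Condition on the first $n_{k_0}$ rounds. Let $u_k$ be the probability that none of $H_{k_0},\dots,H_k$ occurs, with $u_k:=1$ for $k<k_0$. The events $H_j$ with $j\le k-2$ are determined by the first $m_k$ rounds, so $u_k\ge u_{k-1}-\alpha_ku_{k-2}$. By induction,
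$$u_k\ge(1-2\alpha_k)u_{k-1}\ge u_{k-1}/2.$$
Therefore $-\ln u_k=O(k^{1-\gamma_1})$.

By (8), the event that $|R_n|\le5.5$ for all $n\le n_{k_0}$ has positive lower probability. If it occurs and no $H_k$ with $n_k<N$ does, then adding up the increments gives, for all $n\le N$,
$$|R_n|\le5.5+\frac{\sqrt{\gamma_2}\,\beta(n)}{1-M^{-1/2}}\le5.5+\sqrt\gamma\,\beta(n),$$
provided $M$ is large enough. Corollary 3 with $s=1/2$ yields $\operatorname{price}(E_N)=O((\ln N)^{1-\gamma_1})$.

*Lower bound.* Take the fair coin and $s:=\ln N$. Consider the $k$ with $\sqrt N\le n_k<n_{k+1}\le N$; their number is of order $\ln N$. If $M$ and then $N$ are large enough, on $E_N^s$ each such $k$ satisfies
$$|R_{n_{k+1}}-R_{n_k}|\le\sqrt{\gamma_3}\,\beta(n_{k+1}-n_k).$$
These increments are independent. By the Berry–Esseen theorem, each violates its bound with probability $(\ln N)^{-\gamma_3+o(1)}$. Thus
$$\underline{\mathbb P}(E_N^s)\le\exp\bigl(-(\ln N)^{1-\gamma_3+o(1)}\bigr),$$
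and Corollary 3 gives $\operatorname{price}(E_N)\ge(\ln N)^{1-\gamma_3+o(1)}$.

Finally, let $\gamma_1,\gamma_3\to\gamma$. ∎

For fixed labels, the events in Theorems 5 and 6 are convex in the forecasts. By the averaging argument of §5.1, their lower bounds also hold for the expected regret of randomized strategies.

## 6 Related work and directions of further research

Forecasting with guarantees on arbitrary data was developed by Foster and Vohra [14] for calibration, and by Sandroni [30] and Vovk and Shafer [36] for general tests. The closest predecessor of Theorem 1 is due to Shmaya [31], who used the determinacy of Blackwell games to show that Borel prequential tests can be passed. These results use randomized forecasts, and the general ones assume that the true probabilities pass with high probability. Theorem 1 is deterministic and assumes only one passing path for each system. In exchange it allows a small change in the forecasts, which is unavoidable by [7, 26].

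Deterministic methods go back to Levin [22], Kakade and Foster [19], and [37]; see Foster and Hart [12] and Farina and Perdomo [10] for later developments. They rely on continuity or semicontinuity of the test. The use of the KKM lemma comes from Levin's argument, as presented in [35]. Comparing the forecasts with nearby ones chosen after the label is seen was used for calibration by Gupta and Ramdas [15] and by Arunachaleswaran, Collina, Roth and Shi [2]. Deterministic strategies by which Reality complies with laws of probability were studied by Miyabe and Takemura [25].

Regret bounds were derived from defensive forecasting in [4]. Algorithms that combine calibration with small regret to given forecasts appear in [13, 24, 27]. For a finite horizon, the upper bound in Theorem 2 is within reach of the method of [37], as §4.3 shows. To our knowledge, the matching lower bound and the extension to Borel functionals are new.

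Earlier lower bounds concern particular criteria, such as kernel calibration [34], smooth calibration [17, 28], and multicalibration [6]. Unlike ours, they place no restriction on regret. The idea of penalizing departures from a reference probability also appears in [6, 28]. For events insensitive to all changes that are square-summable in Hellinger distance, a qualitative converse can be read off from the criterion for absolute continuity in [18].

Minimax values in online learning are usually represented by expectations under a randomized adversary [1, 29]. Theorem 2 is closer in form to Shtarkov's formula [32] and to the variational formula of Boué and Dupuis [3], although here it is the forecasts that are altered and not the distribution of the data. The martingale $M_n$ in its proof is Ville's construction [33]. The constant in (7) is that of Chung's small-deviation estimate [5].

The following questions remain open:

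- What is the price of a Lipschitz functional for a randomized Forecaster when the convexity used in §5.1 fails?
- Is there an exact formula for other proper loss functions, or for infinite label spaces?
- For which functionals can the price be approached efficiently? Theorem 1 is not constructive, and passing general tests is computationally hard [11].
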